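# A SHORT PROOF OF THE LI–NOTZ THEOREM ON NEARLY LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

**Summary.** Li and Notz showed that the classical designs for linear regression on a simplex or a cube, used with least squares, remain minimax when a bounded contamination is added to the response. We prove this directly. The maximum risk is written in terms of first and second absolute moments of the estimator's weights. Unbiasedness bounds both moments from below, and the classical procedures attain both bounds. No reduction of the support, reweighting or symmetrization is needed. The same formula gives the Li–Notz theorem on extreme points by Jensen's inequality. We also obtain the minimax risk explicitly, remove the restrictions on the loss in the results for simplices and Hadamard designs, and find all minimax procedures when the loss weights are positive.

**Key Words:** Bounded contamination, minimax design, linear estimates, orthogonal designs, Cauchy–Schwarz inequality.

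**AMS Subject Classifications:** Primary 62K05, 62J05; Secondary 62G35.

## 1. Introduction.

Suppose a linear function is to be fitted to $n$ uncorrelated observations, taken at points of our choosing in a compact set $X\subset R^k$. Classical design theory selects the points to make the variance small. If the response is only approximately linear there is also a bias, and Box and Draper (1959) showed that it can outweigh the variance.

Huber (1975) let the departure from a straight line range over an $L_2$ ball and minimized the maximum integrated error of least squares. In his problem a design with finite support has infinite maximum risk. Marcus and Sacks (1976) bounded the departure pointwise, which makes such designs usable, and optimized over linear estimates as well as designs.

Li and Notz (1980) treated several variables, with a departure that is bounded by a constant and orthogonal to the linear functions. Their main result, Theorems 3.1 and 4.1 of their report, is that least squares with equal mass on the vertices is minimax on the simplex and on the cube. Their proof first moves the design to the extreme points of $X$ (their Theorem 2.1). It then reweights the design, changes variables to make the risk convex, averages over symmetries, and solves the symmetric problem. Related later work includes Pesotchinsky (1982), Notz (1989) and Tang (1993).

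Here we observe that on these two regions one procedure minimizes the variance and the maximum bias *separately*, and that each minimum can be read off the unbiasedness equations. Section 2 gives a formula for the maximum risk and reproves the theorem on extreme points. Sections 3 and 4 prove the main result from the formula alone. Section 5 settles the cases of equality. Theorems 2.1, 3.1, 4.1 and 4.2 below contain the theorems of Li and Notz with the same numbers.

## 2. General results.

Vectors are columns, a prime denotes transposition, and $|\cdot|$ is the Euclidean norm. The coordinates of $x\in X$ are $x_1,\dots,x_k$, and $x_0\equiv1$. The indices $i,j$ run over $0,\dots,k$, except on the simplex, where there is no intercept and they run over $1,\dots,k$.

An observation at $x$ has the form

$$Y(x)=\sum_j\beta_jx_j+g(x)+e. \tag{2.1}$$

The errors are uncorrelated, with mean $0$ and variance $\sigma^2>0$. For a fixed $c>0$, the contamination $g$ belongs to

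$$G=\Big\{g \text{ measurable on } X:\ |g|\le c,\ \int_X g\,dx=\int_X x_ig\,dx=0\text{ for all } i\Big\}.$$

Here $dx$ is Lebesgue measure, taken in the case of the simplex on the hyperplane containing it.

Let $D$ be the set of probability measures on $X$ with finite support. Suppose $\xi\in D$ prescribes $n\xi(x)$ observations at $x$, with average $\bar Y(x)$. Linear estimates can then be written $\hat\beta_j=\int\bar Yb_j\,d\xi$. They are judged by the risk $\sum_j\theta_j^2E(\hat\beta_j-\beta_j)^2$, where $\theta=(\theta_j)$ is a given vector of nonnegative weights.

Put $B_j=\theta_jb_j$, $B=(B_j)$ and $\rho=\sigma^2/n$. Then $\theta_j(\hat\beta_j-\beta_j)$ has variance $\rho\int B_j^2\,d\xi$ and mean

$$\sum_i\beta_i\Big(\int x_iB_j\,d\xi-\theta_j\delta_{ij}\Big)+\int B_jg\,d\xi .$$

So the risk is bounded in $\beta$ exactly when

$$\int x_iB_j\,d\xi=\theta_j\delta_{ij}\quad\text{for all } i,j, \tag{2.2}$$

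and in that case it equals

$$L(B,\xi,g)=\Big|\int Bg\,d\xi\Big|^2+\rho\int|B|^2\,d\xi. \tag{2.3}$$

Following Li and Notz, we use (2.2) and (2.3) for every $\xi\in D$, whether or not the numbers $n\xi(x)$ are integers. Let $R(\xi)$ be the set of functions $B$ on $\operatorname{supp}\xi$ that satisfy (2.2), and put

$$M(B,\xi)=\sup_{g\in G}L(B,\xi,g).$$

A pair $(B,\xi)$ is *minimax* if it minimizes $M$ over all $\xi\in D$ and $B\in R(\xi)$.

**LEMMA 2.1.** *The supremum defining $M$ is attained, and*

$$M(B,\xi)=c^2\max_{|a|=1}\Big(\int|a'B|\,d\xi\Big)^2+\rho\int|B|^2\,d\xi. \tag{2.4}$$

*Proof.* For a unit vector $a$ and $g\in G$ we have $a'\int Bg\,d\xi\le c\int|a'B|\,d\xi$. Equality holds if $g=c\operatorname{sign}(a'B)$ on $\operatorname{supp}\xi$ and $g=0$ elsewhere. This $g$ lies in $G$ because it vanishes off a finite set. Now maximize over $a$, using $|y|=\max_{|a|=1}a'y$. ∎

We call the two summands in (2.4) the *bias term* and the *variance term*.

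The next theorem is not used in later sections. In its statement a minimum over an empty set is $+\infty$. Otherwise the minima exist, since $R(\xi)$ is a closed subset of a finite-dimensional space on which $M(\cdot,\xi)$ is continuous and tends to infinity with $B$.

**THEOREM 2.1.** *Let $\xi\in D$ and $x^*\in\operatorname{supp}\xi$. Suppose $x^*=\sum_{\ell=1}^m\alpha_\ell z_\ell$, where $z_\ell\in X\setminus\{x^*\}$, $\alpha_\ell>0$ and $\sum\alpha_\ell=1$. Then some $\xi^*\in D$ with support $(\operatorname{supp}\xi\cup\{z_1,\dots,z_m\})\setminus\{x^*\}$ satisfies*

$$\min_{B\in R(\xi^*)}M(B,\xi^*)\le\min_{B\in R(\xi)}M(B,\xi).$$

*Proof.* Let $U$ be a random point with law $\xi$. Put $V=U$ if $U\ne x^*$, and given $U=x^*$ put $V=z_\ell$ with probability $\alpha_\ell$. Then $E(V\mid U)=U$, and the law $\xi^*$ of $V$ has the stated support.

For $B\in R(\xi)$ define $B^*(V)=E(B(U)\mid V)$. Conditioning on $V$ and on $U$ in turn gives

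$$E\,V_iB_j^*(V)=E\,V_iB_j(U)=E\,U_iB_j(U)=\theta_j\delta_{ij},$$

so $B^*\in R(\xi^*)$. By Jensen's inequality, $E|a'B^*(V)|\le E|a'B(U)|$ for every $a$, and $E|B^*(V)|^2\le E|B(U)|^2$. Hence $M(B^*,\xi^*)\le M(B,\xi)$ by (2.4). ∎

By Minkowski's theorem, each point of the compact set $X$ is a finite convex combination of extreme points of the convex hull of $X$, and these belong to $X$. One application of Theorem 2.1 for each nonextreme support point therefore replaces any design by one on the extreme points that is at least as good.

## 3. Results for simplices.

Let $X=S_k=\{x\in R^k:\ x_i\ge0,\ \sum x_i=1\}$, with vertices the coordinate vectors $v_1,\dots,v_k$. We take $k\ge2$, since for $k=1$ there is only one pair $(B,\xi)$. Let $\theta_1,\dots,\theta_k$ be positive, with sum $s$. Li and Notz treat the case where all $\theta_j=1$.

**LEMMA 3.1.** *If $\xi\in D$ and $B\in R(\xi)$, then $M(B,\xi)\ge c^2|\theta|^2+\rho s^2$.*

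*Proof.* Summing (2.2) over $i$ gives $\int B\,d\xi=\theta$. The choice $a=\theta/|\theta|$ thus shows that the bias term is at least $c^2|\theta|^2$. Summing the equations (2.2) with $i=j$, and using $|x|\le1$ on $S_k$, gives

$$s=\int x'B\,d\xi\le\int|B|\,d\xi\le\Big(\int|B|^2\,d\xi\Big)^{1/2}.$$

So the variance term is at least $\rho s^2$. ∎

To attain this bound, take

$$\xi^*(v_j)=\theta_j/s,\qquad B^*(x)=sx. \tag{3.1}$$

Then (2.2) holds and $|B^*|=s$ on the support. For $|a|=1$, the Cauchy–Schwarz inequality gives

$$\int|a'B^*|\,d\xi^*=\sum_j\theta_j|a_j|\le|\theta|.$$

By (2.4), $M(B^*,\xi^*)\le c^2|\theta|^2+\rho s^2$. The estimates defined by (3.1) are $\hat\beta_j=\bar Y(v_j)$, which are the least squares estimates. Together with Lemma 3.1, this establishes the result for simplices.

**THEOREM 3.1.** *On $S_k$, the design with mass $\theta_j/s$ at $v_j$, used with least squares, is minimax, and*

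$$\min_{\xi\in D}\ \min_{B\in R(\xi)}\ \max_{g\in G}L(B,\xi,g)=c^2\sum_j\theta_j^2+\rho\Big(\sum_j\theta_j\Big)^2.$$

*In particular, if all $\theta_j=1$, the uniform design on the vertices with $B_j^*(x)=kx_j$ is minimax, with maximum risk $kc^2+k^2\rho$.*

## 4. Results for cubes.

Now let $X=I^k=[-1,1]^k$, and let $\theta_0,\dots,\theta_k\ge0$ be arbitrary.

**LEMMA 4.1.** *If $\xi\in D$ and $B\in R(\xi)$, then $M(B,\xi)\ge c^2\max_j\theta_j^2+\rho|\theta|^2$.*

*Proof.* Since $|x_j|\le1$, equation (2.2) gives, for each $j$,

$$\theta_j=\int x_jB_j\,d\xi\le\int|B_j|\,d\xi\le\Big(\int B_j^2\,d\xi\Big)^{1/2}.$$

Letting $a$ run through the coordinate vectors shows that the bias term is at least $c^2\max_j\theta_j^2$. Squaring and summing over $j$ shows that the variance term is at least $\rho|\theta|^2$. ∎

Call a design $\xi^*$ on $I^k$ *orthogonal* if

$$\int x_ix_j\,d\xi^*=\delta_{ij},\qquad 0\le i,j\le k. \tag{4.1}$$

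The uniform design on the $2^k$ vertices is orthogonal, because under it $x_1,\dots,x_k$ are independent signs with mean zero.

For an orthogonal design the least squares estimates are $\hat\beta_j=\int\bar Yx_j\,d\xi^*$, corresponding to

$$B_j^*(x)=\theta_jx_j. \tag{4.2}$$

By (4.1), $B^*\in R(\xi^*)$ and $\int|B^*|^2\,d\xi^*=|\theta|^2$. Also, for $|a|=1$,

$$\Big(\int|a'B^*|\,d\xi^*\Big)^2\le\int(a'B^*)^2\,d\xi^*=\sum_ja_j^2\theta_j^2\le\max_j\theta_j^2.$$

By (2.4), the pair $(B^*,\xi^*)$ attains the bound of Lemma 4.1. This establishes the result for cubes.

**THEOREM 4.1.** *On $I^k$, every orthogonal design used with least squares is minimax. This holds in particular for the design with mass $2^{-k}$ at each vertex. Moreover,*

$$\min_{\xi\in D}\ \min_{B\in R(\xi)}\ \max_{g\in G}L(B,\xi,g)=c^2\max_j\theta_j^2+\rho\sum_j\theta_j^2.$$

Smaller supports need no further calculation. Let $H$ be a Hadamard matrix of order $k+1$ whose first row consists of ones, so that each column has the form $(1,x')'$ for a vertex $x$ of $I^k$. Let $\psi$ be uniform on these $k+1$ vertices. The identity $HH'=(k+1)I$ is exactly (4.1) for $\psi$, and Theorem 4.1 applies.

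**THEOREM 4.2.** *The Hadamard design $\psi$, used with least squares, is minimax for all $\theta_0,\dots,\theta_k\ge0$.*

Li and Notz obtained this for $\theta_0=1\ge\theta_1=\dots=\theta_k>0$.

**REMARK.** Lemma 4.1 uses only that $|x_j|\le1$. An orthogonal design therefore remains minimax when $I^k$ is replaced by any measurable subset containing the support of that design.

## 5. Additional results.

Suppose all the weights $\theta_j$ are positive. Then the procedures found above are the only minimax ones.

**THEOREM 5.1.** *On $S_k$ the only minimax pair is (3.1). On $I^k$ a pair $(B,\xi)$ is minimax if and only if $\xi$ is orthogonal and $B$ is given by (4.2).*

*Proof.* Only necessity remains. On the simplex let $t=s^2$ and $B^*(x)=sx$. On the cube let $t=|\theta|^2$ and let $B^*$ be as in (4.2). In both cases $|B^*|^2\le t$ on $X$, and (2.2) gives $\int B'B^*\,d\xi=t$ for every $B\in R(\xi)$.

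The bias and variance terms were bounded separately, so a minimax pair attains both bounds. Thus $\int|B|^2\,d\xi=t$, and

$$\int|B-B^*|^2\,d\xi\le t-2t+t=0.$$

Hence $B=B^*$ on $\operatorname{supp}\xi$. On the cube, (2.2) now reduces to (4.1). On the simplex, it gives $\int x_ix_j\,d\xi=0$ for $i\neq j$. Since the coordinates are nonnegative, every support point is a vertex. The equations with $i=j$ then read $s\,\xi(v_j)=\theta_j$. ∎

## 6. General Remark.

The lower bounds on the bias have a simple meaning. On the support of any design, the contamination can coincide with a linear function: the constant $c$ on the simplex, or $cx_j$ on the cube. It then biases all estimates satisfying (2.2) by the same amount. For the classical procedures, no contamination does more harm than the worst of these. There is thus no conflict between bias and variance, which explains why the minimax designs depend on neither $c$ nor $\rho$.

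We have dealt only with estimation of the coefficients. The supplementary results of Li and Notz on interpolation, extrapolation and other models are not considered here.

## 7. Acknowledgements.

The problem and the theorems reproved here are due to Li and Notz. In Theorem 2.1 the construction of $(B^*,\xi^*)$ is also theirs, as is the use of Jensen's inequality for the variance. We have written it as a Rao–Blackwell step and used (2.4) to treat the bias in the same way.

Lemma 2.1 is the standard duality between $L_1$ and $L_\infty$, and it makes explicit their observation that a worst contamination takes the values $\pm c$ on the support. The same duality underlies the Lebesgue constant; see Maran and Szepesvári (2026) for its role in misspecified regression. The variance bound in Lemma 4.1 is that of Hotelling (1944) for weighing designs, a problem in which Mood (1946) used Hadamard matrices. The variance bound in Lemma 3.1 is a classical argument in the manner of Elfving (1952). Bounding an error from below by a perturbation that imitates a member of the model is a standard device in optimal recovery; see Micchelli and Rivlin (1977).

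What this paper adds is the observation that these elementary bounds are attained together and so prove the whole theorem. The comparison is with the 1980 report, whose proof is the only one known to us. We have not examined its journal version or the three later papers named in Section 1.
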